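# The Limits of the Dual Role of the Mantel-Haenszel Risk Difference Estimator

Claude

*Autonomous unpublished manuscript*

## Abstract

The Mantel-Haenszel (MH) risk difference estimator has two justifications. Classically, it removes confounding by stratum when the risk difference is common to all strata. Qiu et al. (2024) showed that in a randomized trial it also estimates the average treatment effect when risk differences vary, subject to a restriction on this variation if the strata are sparse. We ask whether any estimator can drop the restriction and keep the classical guarantee. We consider $n$ independent patients in $K$ strata of unknown probabilities, with treatment probabilities bounded away from 0 and 1. Either treatment is randomized or the risk difference is common. Each assumption alone permits root-$n$ estimation when $K\le n$. We prove that over their union the minimax mean squared error is of order
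$$\min\{1,\;n^{-1}+K\min(K,n)^{1/2}n^{-2}\}.$$
One estimator can therefore serve both roles at the root-$n$ rate exactly when $K=O(n^{2/3})$. The MH estimator does so only when $K=O(n^{1/2})$, and a closed-form modification of it attains the optimal rate for every $K$. If all expected stratum sizes lie in a fixed nondegenerate interval of positive numbers, however short, the optimal error is $n^{-1/4+o(1)}$, and we determine the leading term of the $o(1)$. We also find the exact logarithmic price of retaining the classical rate when $K\le n$, and a lower bound on the length of confidence intervals.

## 1 Introduction

Stratified $2\times2$ tables are routinely summarized by the methods of Mantel and Haenszel (1959). The MH risk difference estimator of Greenland and Robins (1985) compares patients only within strata. If the risk difference is common, it remains valid when the strata are small and their treatment probabilities differ. This is its role in observational studies and meta-analyses.

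Qiu et al. (2024) established a second role. Under simple randomization, the same estimator is asymptotically normal about the average treatment effect (ATE) without a common risk difference. Their method is available in software (Bannick et al., 2026), and Glimm (2026) gives a related interpretation of the MH test. For sparse strata, however, their Theorem 2 assumes that the stratum-specific risk differences satisfy
$$\sum_{k=1}^K(\delta_k-\delta_{\rm ATE})=o(\sqrt n).\tag{1}$$

In this article, we study whether a better estimator could do without such a restriction. The unadjusted estimator does not need (1), but it gives up the first role. That role can matter within a trial. For example, dropout that depends on site and arm makes the treatment probabilities of the complete cases vary across sites. We therefore seek one estimator that is accurate whenever either justification holds. This is double robustness over a union model in the sense of Robins and Rotnitzky (2001).

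The closest earlier work is by Zeng et al. (2024). Without either assumption, they bound the minimax mean squared error below by the order $n^{-1}+K^2/(n\log n)^2$ for $K=O(n\log n)$. Under a common effect, they obtain the minimax rate $n^{-1}+K/n^2$. Neither result determines the rate over the union. Arkhangelsky and Imbens (2022) and Arkhangelsky et al. (2024) construct panel data estimators that can be justified by either the design or a fixed effects model. Jin and Syrgkanis (2024) and Bonvini et al. (2024) prove limits to double robustness when the nuisance functions are known only up to given estimation errors. The difficulty here is of another kind: both models permit root-$n$ estimation, and the entire loss comes from not knowing which one holds.

Our purpose is to determine that loss. We obtain matching upper and lower bounds for all $n$ and $K$. They show that the range of $K$ over which the MH estimator serves both roles can be extended from $n^{1/2}$ to $n^{2/3}$, and no further. We then show that the loss persists for small strata of nearly equal expected size. To our knowledge, these rates are new. The techniques that we borrow are credited where they are used.

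Section 2 gives the setup and reviews each role separately. Section 3 presents the minimax rates and a modified MH estimator. Section 4 contains extensions, Section 5 an example, and Section 6 a discussion. All proofs are in the Supplement.

## 2 Setup and Review

### 2.1 Setup

We observe independent and identically distributed $(Z_i,A_i,Y_i)$, $i=1,\dots,n$, with stratum $Z\in\{1,\dots,K\}$, binary treatment $A$ and binary outcome $Y$, where $n,K\ge2$. Let
$$\rho_k=P(Z=k),\qquad e_k=P(A=1\mid Z=k),\qquad p_{ak}=P(Y=1\mid A=a,Z=k).$$
The $\rho_k$ are unknown and may be zero. Put $\delta_k=p_{1k}-p_{0k}$. With no confounding within strata, the ATE is $\delta_{\rm ATE}=\sum_k\rho_k\delta_k$.

Fix $\epsilon\in(0,1/5)$ and a known allocation probability $\pi_1\in(\epsilon,1-\epsilon)$, and let $\pi_0=1-\pi_1$. Let $\mathcal P$ be the set of distributions with $\epsilon\le e_k\le1-\epsilon$ for all $k$. The two roles correspond to the randomized model and the common risk difference model,
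$$\mathcal R=\{P\in\mathcal P:e_1=\dots=e_K=\pi_1\},\qquad \mathcal C=\{P\in\mathcal P:\delta_1=\dots=\delta_K\}.$$
Condition (1) is not imposed on $\mathcal R$. For an estimator $T$ and a model $\mathcal M$, define
$${\rm Risk}(T,\mathcal M)=\sup_{P\in\mathcal M}E_P(T-\delta_{\rm ATE})^2.$$
We write
$$m=\min(K,n),\qquad v_n=\frac1n+\frac K{n^2},\qquad s_n=\frac{K\sqrt m}{n^2}.$$
The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants that depend only on fixed quantities such as $\epsilon$ and $\pi_1$.

### 2.2 Review: the two roles of the MH estimator

Stratum $k$ has $n_k$ patients, of whom $n_{.1k}$ are treated and $n_{.0k}$ are controls. Let $\hat\delta_k$ be the difference between their response proportions. Let $w_k=n_{.1k}n_{.0k}/n_k$, with $w_k=0$ if an arm is empty. The MH estimator is
$$\hat\delta=\frac{\sum_kw_k\hat\delta_k}{W},\qquad W=\sum_kw_k,$$
with $\hat\delta=0$ if $W=0$. The following facts serve as benchmarks.

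**Proposition 1.**

*(i) $\inf_T{\rm Risk}(T,\mathcal R)\asymp n^{-1}$.*

*(ii) ${\rm Risk}(\hat\delta,\mathcal C)\lesssim v_n$.*

*(iii) ${\rm Risk}(\hat\delta,\mathcal R)\asymp n^{-1}+m^2/n^2$.*

Part (i) is standard, and the rate in (ii) is the minimax rate of Zeng et al. (2024). Part (iii) arises because, under randomization, the expected MH weight of a nonempty stratum is proportional to $n_k-1$ rather than $n_k$.

## 3 Main results: serving both roles

### 3.1 Two regimes

Our first regime places no restriction on the stratum probabilities, so it includes large, sparse and mixed strata. The second requires all strata to be of similar size.

**Assumption 1 (Comparable strata).** *For fixed constants $0<b_1<b_2$ and a given sequence $\mu_n\ge1$, we have $b_1\mu_n\le n\rho_k\le b_2\mu_n$ for every $k$.*

Let $\mathcal U(\mu_n)$ consist of the distributions in $\mathcal R\cup\mathcal C$, with any number of strata, that satisfy Assumption 1. The case $\mu_n=1$ is our version of sparse-stratum asymptotics. Qiu et al. (2024) bound the realized stratum sizes. We bound the expected sizes, as their simulation design does, because the realized sizes are random under independent sampling.

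### 3.2 Minimax theory without restricting the risk differences

**Theorem 1.** *For all $n,K\ge2$,*
$$\inf_T{\rm Risk}(T,\mathcal R\cup\mathcal C)\asymp\min\Big\{1,\ \frac1n+\frac{K\sqrt{\min(K,n)}}{n^2}\Big\}.$$

Table 1 compares this rate with the benchmarks. When $K\asymp n$, each model alone permits an error of order $n^{-1/2}$, but their union permits only $n^{-1/4}$. Our lower bounds use only response probabilities in $[1/5,4/5]$, so rare outcomes are not the cause.

**Table 1.** Worst-case mean squared error, up to constants and truncation at 1. The second row uses the lower bound of Zeng et al. (2024).

| Model | Estimator | Risk | Root-$n$ rate | Uniform consistency |
|---|---|---|---|---|
| $\mathcal R$ | optimal | $1/n$ | all $K$ | all $K$ |
| $\mathcal C$ | MH (optimal) | $1/n+K/n^2$ | $K=O(n)$ | $K=o(n^2)$ |
| $\mathcal R\cup\mathcal C$ | MH | $1/n+m^2/n^2$ | $K=O(n^{1/2})$ | $K=o(n)$ |
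| $\mathcal R\cup\mathcal C$ | optimal | $1/n+K\sqrt m/n^2$ | $K=O(n^{2/3})$ | $K=o(n^{3/2})$ |

The lower bound hides very small strata among strata of expected size about one. This device comes from lower bounds for testing whether two discrete distributions are equal (Batu et al., 2013; Valiant, 2011; Chan et al., 2014). One might hope that the problem disappears once very small strata are excluded. The next theorem shows that it does not.

**Theorem 2.** *Let $\Gamma=(\sqrt{b_2}+\sqrt{b_1})/(\sqrt{b_2}-\sqrt{b_1})$, and let $n\to\infty$.*

*(i) If $\mu_n=1$, then*
$$\inf_T{\rm Risk}\{T,\mathcal U(1)\}=n^{-1/2}\exp\Big[-\{\log\Gamma+o(1)\}\frac{\log n}{\log\log n}\Big].$$

*(ii) If $\mu_n=o(\log n)$, then $\inf_T{\rm Risk}\{T,\mathcal U(\mu_n)\}=n^{-1/2+o(1)}$.*

With $K\asymp n$ equally likely strata, the MH estimator has risk $O(1/n)$ in both roles (Section 4.2). If the expected sizes may differ by one percent, no estimator has risk below $n^{-1/2+o(1)}$. The order $\log n$ in part (ii) is also the correct boundary. Once $n\rho_k\ge\epsilon^{-1}\log n$ for all $k$, the plug-in estimator has risk $O(1/n)$ without either assumption, by Proposition 2 and Theorem 1 of Zeng et al. (2024).

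The lower bound in Theorem 2 uses distributions with $\max_k|\delta_k|=O(n^{-1/4})$. Thus a vanishing variance of the $\delta_k$ is not a sufficient restriction when effects may be associated with stratum size. The proof uses Chebyshev extrapolation and moment matching, as developed for support size estimation by Wu and Yang (2019).

### 3.3 Modified MH estimator

To restore the weight that the MH estimator omits from each nonempty stratum, define
$$S(u)=\sum_kS_k(u),\qquad S_k(u)=\frac1{n_k}\sum_{i:Z_i=k}(A_i-\pi_1)(Y_i-uA_i),$$
with $S_k=0$ for empty strata. Let $H=W+\pi_0\sum_{k:n_k\ge1}n_{.1k}/n_k$. The estimator $\hat\delta+S(\hat\delta)/H$ solves an estimating equation that is unbiased on $\mathcal R$. It is a relative of the leave-one-out estimator of Wu and Gagnon-Bartsch (2018). On $\mathcal C$, however, the correction introduces confounding.

The size of that confounding can be bounded using the treatment margins alone. Let
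$$D=\sum_{k:n_k\ge2}\frac{1}{n_k(n_k-1)}\sum_{i\ne j:\,Z_i=Z_j=k}(A_i-\pi_1)(A_j-\pi_1),$$
which has mean $\sum_kP(n_k\ge2)(e_k-\pi_1)^2$. For $t\ge1$, put $r_t=\{5K(D+2\sqrt{mt})_+\}^{1/2}$, where $x_+=\max(x,0)$. We keep only the part of the correction that exceeds this threshold:
$$\hat\delta^{(t)}=\hat\delta+\frac{{\rm sign}\{S(\hat\delta)\}\,\{|S(\hat\delta)|-r_t\}_+}{H}.\tag{2}$$
The result is truncated to $[-1,1]$, and we set $\hat\delta^{(t)}=\hat\delta$ if $H=0$. Soft thresholding of the difference between two estimators follows Bickel (1984) and Armstrong et al. (2025). The threshold $r_t$ is specific to the present problem.

Let $t_n=\log(\mathrm e+m^{3/2}/n)$.

**Theorem 3.** *(i) For all $n,K\ge2$ and $t\ge1$,*
$${\rm Risk}(\hat\delta^{(t)},\mathcal R)\lesssim n^{-1}+s_n\sqrt t,\qquad {\rm Risk}(\hat\delta^{(t)},\mathcal C)\lesssim v_n+s_n\mathrm e^{-t},$$
*with constants free of $t$. In particular, $\hat\delta^{(1)}$ attains the rate in Theorem 1, and ${\rm Risk}(\hat\delta^{(t_n)},\mathcal C)\lesssim v_n$.*

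*(ii) Suppose that $K=o(n^{2/3})$. Along any sequence in $\mathcal C$, $\sqrt n(\hat\delta^{(t_n)}-\hat\delta)\to0$ in probability. Along any sequence in $\mathcal R$ with all $p_{ak}\in[\epsilon,1-\epsilon]$,*
$$\frac{\sqrt n(\hat\delta^{(t_n)}-\delta_{\rm ATE})}{\sqrt{V_n}}\xrightarrow{d}N(0,1),$$
*where*
$$V_n=\sum_k\rho_k\Big\{\frac{p_{1k}(1-p_{1k})}{\pi_1}+\frac{p_{0k}(1-p_{0k})}{\pi_0}+\frac{1-3\pi_1\pi_0}{\pi_1\pi_0}(\delta_k-\delta_{\rm ATE})^2\Big\}.$$

Here $V_n$ is the large-stratum variance found by Qiu et al. (2024). Part (ii) therefore carries their limit law to every $K=o(n^{2/3})$, without (1) and without changing the estimator to first order in its classical role.

The trade-off in $t$ cannot be improved.

**Theorem 4.** *(i) There is $c>0$ such that, for $1\le t\le K$, every estimator $T$ satisfies*
$${\rm Risk}(T,\mathcal R)\ge c\min(1,s_n\sqrt t)\quad\text{or}\quad{\rm Risk}(T,\mathcal C)\ge c\,\mathrm e^{-t}\min(1,s_n\sqrt t).$$

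*(ii) For each $B>0$ there is $c_B>0$ such that, if $K\le n$ and ${\rm Risk}(T,\mathcal C)\le B/n$, then*
$${\rm Risk}(T,\mathcal R)\ge c_B\Big[\frac1n+\frac{K^{3/2}}{n^2}\Big\{\log\Big(\mathrm e+\frac{K^{3/2}}n\Big)\Big\}^{1/2}\Big].$$

The estimator $\hat\delta^{(t_n)}$ attains the rate in (ii). This is thus the best that can be achieved in trials without giving up the MH rate under a common risk difference. The argument is a mixture version of the constrained risk inequality of Brown and Low (1996).

## 4 Extensions

### 4.1 Confidence intervals

**Proposition 2.** *Fix $\alpha\in(0,1/2)$.*

*(i) For all sufficiently large $n$ and $K$, every interval with coverage at least $1-\alpha$ throughout $\mathcal R\cup\mathcal C$ has expected length $\gtrsim\min(1,\sqrt{s_n})$ at some distribution in $\mathcal R$.*

*(ii) There is a union of two intervals with this coverage whose expected total length is $\lesssim\sqrt{v_n}$ throughout $\mathcal R\cup\mathcal C$.*

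For $K\asymp n$, the data locate the ATE to within order $n^{-1/2}$ of one of two values. Those values can be of order $n^{-1/4}$ apart, with no reliable way to choose between them.

### 4.2 Known stratum probabilities and unknown allocation

**Proposition 3.** *(i) Suppose that the $\rho_k$ are known and $n\rho_k\ge b_1$ for all $k$. Replacing $w_k$ by $w_k\,n\rho_k/E(n_k-1)_+$ in the MH estimator gives mean squared error $O(1/n)$, uniformly over such distributions in $\mathcal R\cup\mathcal C$.*

*(ii) Theorem 1 remains true if $\mathcal R$ only requires $e_1=\dots=e_K$, with the common value unknown.*

For equally likely strata, the estimator in (i) is $\hat\delta$ itself. Part (i) shows that the slow rates of Theorem 2 depend on the stratum probabilities being unknown.

## 5 An illustrative example

Table 2 shows the pair of populations behind Theorem 1 for $\pi_1=1/2$. The first has no treatment effect, but its sites with a good prognosis treat more often. The second is randomized and has risk difference $1/4$.

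**Table 2.** Two populations of small sites.

| Population | Share of sites | $e_k$ | $p_{1k}$ | $p_{0k}$ |
|---|---|---|---|---|
| Confounded | 1/2 | 3/4 | 3/4 | 3/4 |
| | 1/2 | 1/4 | 1/4 | 1/4 |
| Randomized | 1 | 1/2 | 5/8 | 3/8 |

In both populations, one patient has $(A,Y)=(1,1),(1,0),(0,1),(0,0)$ with probabilities $5/16,3/16,3/16,5/16$. Only sites with at least two patients can distinguish them.

Now let $K\le n$, and take about $K/2$ such sites, each of expected size of order $K^{-1/4}$. They enroll on the order of $K^{3/4}$ patients, but only on the order of $K^{1/2}$ of these sites enroll two or more. Add about $K/2$ randomized sites with no effect and expected size of order one, and place the remaining patients in one large site of the same kind. Chance variation among the added sites is also of order $K^{1/2}$, so it conceals the informative sites. The two studies cannot be reliably distinguished, although their ATEs differ by order $K^{3/4}/n$.

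## 6 Discussion

We have determined how far the two justifications of the MH risk difference estimator can be combined, under independent sampling with overlap and unknown stratum probabilities. Our findings are as follows.

1. One estimator can have the root-$n$ rate in both roles, with no restriction such as (1), exactly when $K=O(n^{2/3})$. The MH estimator does so exactly when $K=O(n^{1/2})$.
2. The modified estimator (2) with $t=1$ is rate optimal for every $K$. For $K\le n$, retaining the MH rate under a common risk difference multiplies the term $K^{3/2}/n^2$ by $\sqrt{t_n}$.
3. For comparable strata of expected size $o(\log n)$, the optimal error is $n^{-1/4+o(1)}$.

These results suggest that an analysis plan with many small strata should say which justification it relies on. If randomization is trusted, an estimator built on it needs no restriction on the risk differences. If it is in doubt, reporting an interval under each justification can be much more informative than reporting one interval valid under both.

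Several topics remain outside the scope of this article. Our results concern rates, and we have neither tuned the threshold in (2) nor evaluated it by simulation. The subpolynomial factor in Theorem 2 can be substantial at realistic sample sizes. We have not studied variance estimation for (2), or the exact exponent when stratum sizes are proportional to $\log n$.

## Supplement: Technical proofs

### S1 Preliminaries

Write $\tau=\delta_{\rm ATE}$ and $\mathcal Z=(Z_1,\dots,Z_n)$. We use two standard tools.

- **Efron-Stein inequality** (Boucheron et al., 2013, Theorem 3.1). A function $f$ of independent observations satisfies ${\rm var}(f)\le\sum_iE(f-f_i)^2$ whenever $f_i$ does not depend on observation $i$.
- **Negative association of multinomial counts** (Joag-Dev and Proschan, 1983). If the functions $f_k\ge0$ are all nondecreasing or all nonincreasing, then $E\prod_kf_k(n_k)\le\prod_kEf_k(n_k)$.

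Let $\bar A_k=n_{.1k}/n_k$, and define
$$M_k(u)=w_k(\hat\delta_k-u)=\sum_{i:Z_i=k}(A_i-\bar A_k)(Y_i-uA_i),\qquad G(u)=\sum_k\{M_k(u)+S_k(u)\}.$$
Then $G(u)=G(0)-uH$ and $G(\hat\delta)=S(\hat\delta)$. Hence, when $H>0$,
$$\hat\delta+S(\hat\delta)/H-\tau=G(\tau)/H.\tag{S1}$$
Direct calculation gives
$$\begin{aligned}E\{M_k(u)\mid\mathcal Z\}&=(n_k-1)_+\,e_k(1-e_k)(\delta_k-u),\\ E\{S_k(u)\mid\mathcal Z\}&=I(n_k\ge1)\{\pi_0e_k(\delta_k-u)+(e_k-\pi_1)p_{0k}\}.\end{aligned}\tag{S2}$$

**Lemma S1.** *On $\mathcal P$, we have ${\rm var}\{G(u)\}\lesssim n$ for $|u|\le1$ and ${\rm var}(H)\lesssim n$. The event $\mathcal E=\{H\ge\epsilon^2n/2\}$ has $P(\mathcal E^c)\lesssim1/n$. On $\mathcal R$, $EG(\tau)=0$ and $EH=n\pi_1\pi_0$.*

*Proof.* Put $U=Y-uA$. Adding a patient to a stratum with $N$ patients and means $\bar A,\bar U$ changes $M_k(u)$ by $\{N/(N+1)\}(A-\bar A)(U-\bar U)$, which is bounded. Also $|S_k(u)|\le2$. The Efron-Stein inequality gives the variance bounds for $G(u)$ and for $H=G(0)-G(1)$.

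Since $(n_k-1)_++I(n_k\ge1)=n_k$, (S2) gives $EH\ge\epsilon^2n$, and Chebyshev's inequality bounds $P(\mathcal E^c)$. On $\mathcal R$, the same identity gives $EG(u)=n\pi_1\pi_0(\tau-u)$. ∎

For the lower bounds, a *configuration* is $\theta=(\lambda_k,e_k,p_{1k},p_{0k})_{k\le K}$. It defines a distribution $P_\theta$ through $\rho_k=\lambda_k/\Lambda$, where $\Lambda=\sum_k\lambda_k$. In the *Poisson experiment*, each stratum $k$ independently supplies a Poisson$(\lambda_k)$ number of independent pairs $(A,Y)$. For priors $\Pi_R,\Pi_C$ on configurations, let $Q_R,Q_C$ be the marginal laws of these data, and put
$$\Xi=\int(dQ_R/dQ_C)^2\,dQ_C=1+\chi^2(Q_R,Q_C).$$

**Lemma S2.** *Let $\Delta>0$. Suppose that, with $\Pi_R$-probability at least $1/4$, we have $\Lambda\ge2n$, $P_\theta\in\mathcal M_R$ and $\tau\ge\Delta$. Suppose that, with $\Pi_C$-probability at least $1-\eta$, we have $P_\theta\in\mathcal M_C$ and $\tau=0$. Then every estimator $T$ based on $n$ patients satisfies*
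$${\rm Risk}(T,\mathcal M_R)\ge\frac{\Delta^2}8\quad\text{or}\quad{\rm Risk}(T,\mathcal M_C)\ge\frac{\Delta^2}4\Big(\frac1{256\,\Xi}-\eta\Big).$$

*Proof.* Arrange the $N_{\rm tot}$ patients of the Poisson experiment in random order. Given $N_{\rm tot}$ and $\theta$, they form a random sample from $P_\theta$. Let $F$ be the event that $N_{\rm tot}\ge n$ and that $T$, applied to the first $n$ patients, exceeds $\Delta/2$. Given $\theta$, its probability is
$$P(N_{\rm tot}\ge n)\,P_\theta^n(T>\Delta/2).$$
Cantelli's inequality gives $P(N_{\rm tot}\ge n)\ge1/2$ when $\Lambda\ge2n\ge4$.

If ${\rm Risk}(T,\mathcal M_R)<\Delta^2/8$, Markov's inequality yields $Q_R(F)\ge\frac14\cdot\frac12\cdot\frac12=\frac1{16}$. It also yields $Q_C(F)\le\eta+4\,{\rm Risk}(T,\mathcal M_C)/\Delta^2$. The result follows from the Cauchy-Schwarz inequality $Q_R(F)^2\le\Xi\,Q_C(F)$. ∎

### S2 Proof of Proposition 1

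**(a) Part (i).** The estimator $T_0=\sum_i(A_i-\pi_1)Y_i/(n\pi_1\pi_0)$ is unbiased on $\mathcal R$, with variance at most $1/(n\pi_1\pi_0)$. For the lower bound, take $\rho_1=1$ and $p_{01}=1/2$, and let $p_{11}$ be $1/2$ or $1/2+1/(4\sqrt n)$. The two sample laws have bounded $\chi^2$ divergence, so Le Cam's two-point method gives a bound of order $1/n$.

**(b) Part (ii).** The function $\rho_k\mapsto E(n_k-1)_+=n\rho_k-1+(1-\rho_k)^n$ is convex. By (S2) and Jensen's inequality, on $\mathcal P$,
$$EW\ge\epsilon^2\sum_{i=0}^{n-1}\{1-(1-1/K)^i\}\gtrsim\min(n,n^2/K)\ge1/v_n.$$
Deleting a treated patient from a stratum with $n_k\ge2$ lowers $w_k$ by $n_{.0k}^2/\{n_k(n_k-1)\}\le1$, and symmetrically for a control. Within that stratum, these decrements sum to $n_{.1k}n_{.0k}/(n_k-1)\le2w_k$. The Efron-Stein inequality gives ${\rm var}(W)\le2EW$, so
$$P(W<EW/2)\le8/EW\lesssim v_n.\tag{S3}$$
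On $\mathcal C$, given all strata and treatments with $W>0$, the estimator $\hat\delta$ is unbiased with variance at most $1/(4W)$. Together with (S3) and $|\hat\delta-\tau|\le2$, this proves (ii).

**(c) Part (iii).** The upper bound follows from (S1), Lemma S1 and $|S(\hat\delta)|\le2m$.

For the lower bound, part (i) lets us assume $m\ge5$. Take all $p_{0k}=1/2$. Give $m-1$ strata $\rho_k=1/(2n)$ and $\delta_k=1/4$, and give the remaining mass to one stratum with $\delta_k=0$. Then $0\le\tau\le1/8$. Since $EG(\tau)=0$,
$$|E\{W(\hat\delta-\tau)\}|=|ES(\tau)|\ge\pi_1\pi_0\{(m-1)(1-\mathrm e^{-1/2})-1\}/8\gtrsim m.$$
As $W\le n/4$, it follows that $E|\hat\delta-\tau|\gtrsim m/n$. ∎

### S3 Proof of Theorem 1

The upper bound is Theorem 3(i) with $t=1$, proved in Section S5, because $K/n^2\le s_n$ and the estimator is bounded. For the lower bound we use the following construction, indexed by $0<x\le K$.

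**(a) The priors.** Put
$$\omega=\frac m{2K},\qquad \ell=\min\Big\{\frac{(mx)^{1/4}}{5\sqrt K},\frac nK\Big\}\le\frac15,\qquad \xi=\min(\pi_1,\pi_0)-\epsilon.$$
Call a stratum *neutral* if $e_k=\pi_1$ and $p_{1k}=p_{0k}=1/2$. Under both priors, stratum $K$ is neutral with $\lambda_K=2n$. Independently, each other stratum is neutral with $\lambda_k=1$ with probability $\omega$. Otherwise it is *small*, with $\lambda_k=\ell$.

Under $\Pi_C$, each small stratum receives an independent uniform sign $\sigma$, and
$$e_k=\pi_1+\sigma\xi,\qquad p_{1k}=p_{0k}=\tfrac12+\tfrac\sigma4.$$
Under $\Pi_R$, each small stratum has
$$e_k=\pi_1,\qquad p_{1k}=\frac12+\frac{\xi}{4\pi_1},\qquad p_{0k}=\frac12-\frac{\xi}{4\pi_0}.$$
Thus $\Pi_C$ is supported on $\mathcal C$ with $\tau=0$, and $\Pi_R$ is supported on $\mathcal R$.

**(b) Separation.** Since $\omega\le1/2$, there are at least $K/8$ small strata with probability at least $1/2$. This probability tends to one as $K\to\infty$. The number of neutral strata with $\lambda_k=1$ has mean and variance at most $n/2$, so it exceeds $2n$ with probability at most $2/(9n)$. Also $K\ell\le n$.

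Hence, with $\Pi_R$-probability at least $1/4$, we have $2n\le\Lambda\le5n$ and
$$\tau\ge\Delta:=\frac{\xi}{4\pi_1\pi_0}\cdot\frac{K\ell}{40n},\qquad\text{where }\Delta^2\asymp\min(1,s_n\sqrt x).\tag{S4}$$

**(c) Divergence.** The data from a stratum $k<K$ are its size $N$ and a sequence $o_1,\dots,o_N$ of pairs $(a,y)$. Let $\phi(a,y)=\pi_a/2$. Under $\Pi_X$, $X\in\{R,C\}$, their mass function is $f_X=\omega g_0+(1-\omega)g_X$. Here $g_0=\mathrm e^{-1}\prod_i\phi(o_i)/N!$, and $g_X$ is the law of a small stratum.

Under both priors, a single patient from a small stratum has law
$$\pi_a/2+(2a-1)(2y-1)\xi/4.$$
Therefore $g_R=g_C$ when $N\le1$. Every cell probability in a small stratum is at most $3\phi(a,y)$, so
$$|g_R-g_C|\le(3\ell)^N\prod_i\phi(o_i)/N!.$$
Using $f_C\ge\omega g_0$ and $\sum_{N\ge2}z^N/N!\le z^2$ for $0\le z\le1$, we obtain
$$\chi^2(f_R,f_C)\le\frac{\mathrm e}{\omega}\sum_{N\ge2}\frac{(9\ell^2)^N}{N!}\le\frac{162\,\mathrm e\,K\ell^4}{m}\le\frac xK.$$
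The strata are independent, and so
$$\Xi\le(1+x/K)^{K-1}\le\mathrm e^x.\tag{S5}$$

Lemma S2 with $x=1$ and $\eta=0$ gives a lower bound of order $\min(1,s_n)$. Proposition 1(i) supplies the term $1/n$. ∎

### S4 Proof of Theorem 2

Consider an interval in $(0,\infty)$ whose endpoints have ratio $b_2/b_1$. Let $\mathsf T_L$ be the Chebyshev polynomial of degree $L\ge1$, transferred affinely from $[-1,1]$ to this interval. It is bounded by one on the interval and has all its roots there. It alternates between $\pm1$ at $L+1$ points that are symmetric about the midpoint. Moreover,
$$|\mathsf T_L(0)|=(\Gamma^L+\Gamma^{-L})/2.\tag{S6}$$

**(a) The priors.** Write $\mu=\mu_n$, where $1\le\mu=o(\log n)$. Fix $b_1<b_1'<b_2'<b_2$, and let $\Gamma'$ be the value of $\Gamma$ for $(b_1',b_2')$. Put $\lambda_-=3\mu b_1'$ and $\lambda_+=3\mu b_2'$. Define the constant $C_0$ by $C_0\mu=256\lambda_+^2/(\epsilon\lambda_-)$, so that $C_0\mu\ge\lambda_+$.

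Let $L$ be the least positive integer such that
$$(C_0\mu)^{L+1}/(L+1)!\le n^{-1/2}.\tag{S7}$$
By Stirling's formula, $L=o(\log n)$. If $\mu=1$, then $L=\{1/2+o(1)\}\log n/\log\log n$.

Let $x_0,\dots,x_L$ be the alternation points in $[\lambda_-,\lambda_+]$, and let $c_j$ be the value at zero of the $j$th Lagrange basis polynomial for these points. Then $\sum_jc_jq(x_j)=q(0)$ for every polynomial $q$ of degree at most $L$. The $c_j$ alternate in sign, so taking $q=\mathsf T_L$ gives $\sum_j|c_j|\le\Gamma'^L$.

Set
$$\kappa=\lambda_-\mathrm e^{-\lambda_+}\Gamma'^{-L},\qquad u_j=\kappa c_j\mathrm e^{x_j}/x_j.$$
Then $|u_j|\le1$, $\kappa=n^{o(1)}$, and
$$\sum_ju_j\mathrm e^{-x_j}x_j^N=0\qquad(2\le N\le L+1).\tag{S8}$$
The Lagrange remainder formula for the exponential function and (S7) give, for large $n$,
$$\sum_jx_ju_j=\kappa\sum_jc_j\mathrm e^{x_j}\ge\kappa\Big\{1-\frac{\mathrm e^{\lambda_+}\lambda_+^{L+1}}{(L+1)!}\Big\}\ge\frac\kappa2.\tag{S9}$$

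Take $K=\lceil6n/(\lambda_-+\lambda_+)\rceil$ and $h=n^{-1/4}\mathrm e^{-C_0\mu}$. Each stratum independently draws a uniform index $j\in\{0,\dots,L\}$ and an independent uniform sign $\sigma$, and sets $\lambda_k=x_j$. Its other parameters are
$$\begin{aligned}\Pi_C:&\quad e_k=\pi_1+4h\sigma u_j,&&p_{1k}=p_{0k}=\tfrac12+\tfrac\sigma4;\\ \Pi_R:&\quad e_k=\pi_1,&&p_{ak}=\tfrac12+\tfrac\sigma4+(2a-1)hu_j/\pi_a.\end{aligned}$$
For large $n$, these configurations lie in $\mathcal C$ and $\mathcal R$, respectively. Under both priors, $\Lambda/(3n)\to1$ in probability. Hence $\Lambda\ge2n$ and Assumption 1 hold with probability tending to one.

**(b) Separation.** Under $\Pi_C$, $\tau=0$. Under $\Pi_R$, $\tau$ equals $h/(\pi_1\pi_0\Lambda)$ times a sum of $K=n^{1-o(1)}$ independent copies of $x_ju_j$. Each copy is bounded by $\lambda_+=n^{o(1)}$ in absolute value. By (S9), its mean is at least $\kappa/\{2(L+1)\}=n^{o(1)}$.

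By Chebyshev's inequality, the sum exceeds $K\kappa/\{4(L+1)\}$ with probability tending to one. Since $\Lambda\le K\lambda_+$ and $\pi_1\pi_0\le1/4$, we then have
$$\tau\ge\Delta:=\frac{h\kappa}{\lambda_+(L+1)},\qquad\Delta^2=\frac{n^{-1/2}\,\Gamma'^{-2L}\,\mathrm e^{-O(\mu)}}{(L+1)^2}.\tag{S10}$$

**(c) Divergence.** Let $\psi_\sigma(y)=1/2+\sigma(2y-1)/4$. Given $(j,\sigma)$, one patient has law $\pi_a\psi_\sigma(y)+hu_j\gamma_\sigma^X(a,y)$, where
$$\gamma_\sigma^C=4\sigma(2a-1)\psi_\sigma(y),\qquad\gamma_\sigma^R=(2a-1)(2y-1).$$
Both functions are bounded by 3 in absolute value, and they have the same average over $\sigma$. The law of a stratum is
$$f_X=\frac1{N!}E_{j,\sigma}\Big[\mathrm e^{-x_j}x_j^N\prod_{i=1}^N\{\pi_{a_i}\psi_\sigma(y_i)+hu_j\gamma_\sigma^X(a_i,y_i)\}\Big].$$

Expand the product in powers of $h$. The constant terms agree for $X=R$ and $X=C$. The linear terms agree for $N=1$ because the averages over $\sigma$ agree. They vanish for $2\le N\le L+1$, by (S8) and the independence of $j$ and $\sigma$. The absolute coefficients of the product sum to at most $4^N$. Consequently,
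$$|f_R-f_C|\le\frac{2(4\lambda_+)^N}{N!}\{h^2+hI(N>L+1)\},\qquad f_C\ge\frac{\mathrm e^{-\lambda_+}(\epsilon\lambda_-/4)^N}{N!}.$$
Summing over the $4^N$ sequences of each length and using (S7), we obtain
$$\chi^2(f_R,f_C)\le8\mathrm e^{\lambda_+}\sum_N\frac{(C_0\mu)^N}{N!}\{h^4+h^2I(N>L+1)\}\le8\mathrm e^{2C_0\mu}(h^4+h^2n^{-1/2})\le\frac{16}n.$$

As $K\lesssim n$, $\Xi$ is bounded. Lemma S2 with $\eta=o(1)$ shows that the minimax risk is $\gtrsim\Delta^2$. By (S10), $\Delta^2=n^{-1/2+o(1)}$, which is the lower bound in (ii). For $\mu=1$, substitute the expansion of $L$ into (S10), and then let $b_1'\downarrow b_1$ and $b_2'\uparrow b_2$. This gives the lower bound in (i).

**(d) Upper bounds.** For (ii), apply Theorem 1 with $K\le n/b_1$.

For (i), draw $N'\sim{\rm Poisson}(n/2)$ independently of the data, and compute $n_k$, $M_k$, $S_k$ and $D$ from the first $N'$ patients. If $N'>n$, return zero. That event has exponentially small probability and our estimator is bounded, so we may analyze it as if further patients were available. The strata are then independent, with Poisson sizes of means $\lambda_k=n\rho_k/2\in[b_1/2,b_2/2]$. Below, $C$ denotes a constant that may change from line to line.

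For this interval, let $q(\lambda)=\mathsf T_L(\lambda)/\mathsf T_L(0)=\sum_{j=0}^Lq_j\lambda^j$, with $L\to\infty$ to be chosen. Then $q_0=1$, and $|q|\le2\Gamma^{-L}$ on the interval by (S6). Since the roots are at least $b_1/2$, we have $\sum_j|q_j|\le(1+2/b_1)^L$.

Put $\beta(j+1)=(j+1)!\,q_j$ for $0\le j\le L$, and $\beta=0$ otherwise. Then
$$\bar\beta_k:=E\beta(n_k)=\lambda_k\mathrm e^{-\lambda_k}q(\lambda_k),\qquad|\bar\beta_k|\le\Gamma^{-L},\qquad E\beta(n_k)^2\le C^LL!.$$
Define
$$G_L(u)=\sum_k\beta(n_k)S_k(u)+\sum_{k:n_k\ge2}\frac{n_k-\beta(n_k)}{n_k-1}M_k(u)=G_L(0)-uH_L.$$
Since $\beta(N)=N$ for $N\le1$, (S2) gives
$$EG_L(u)=\sum_k\big[\{\bar\beta_k\pi_0e_k+(\lambda_k-\bar\beta_k)e_k(1-e_k)\}(\delta_k-u)+\bar\beta_k(e_k-\pi_1)p_{0k}\big].\tag{S11}$$

For $|u|\le1$, stratum $k$ contributes at most $3|\beta(n_k)|+n_k$ to $|G_L(u)|$. Hence $G_L(\tau)$ and $H_L$ have variances at most $nC^LL!$. By (S11), $EH_L\ge\epsilon^2n/3$ for large $n$, so
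$$P(H_L<\epsilon^2n/4)\le C^LL!/n.$$
Also ${\rm var}(D)\le K$.

On $\mathcal R$, $EG_L(\tau)=0$ and $ED=0$. On $\mathcal C$, (S11) and the Cauchy-Schwarz inequality give
$$\{EG_L(\tau)\}^2\le\Gamma^{-2L}K\sum_k(e_k-\pi_1)^2\le C_1n\Gamma^{-2L}ED,\tag{S12}$$
where $1/C_1=b_1P\{{\rm Poisson}(b_1/2)\ge2\}$.

Put $r=(C_1n\Gamma^{-2L}D_+)^{1/2}$. If $H_L\ge\epsilon^2n/4$, let $T$ be the projection of the full-sample MH estimator $\hat\delta$ onto the interval $\{u:|G_L(u)|\le r\}$, truncated to $[-1,1]$. Otherwise let $T=0$. In the first case,
$$|T-\tau|\le\frac{|G_L(\tau)|+r}{H_L}\qquad\text{and}\qquad|T-\tau|\le|\hat\delta-\tau|+\frac{\{|G_L(\tau)|-r\}_+}{H_L}.$$

On $\mathcal R$, use the first inequality and $Er^2\lesssim n^{3/2}\Gamma^{-2L}$. On $\mathcal C$, use the second with Proposition 1(ii). Since $(z-r)_+^2\le(z^2-r^2)_+$ for $z\ge0$, (S12) implies
$$\{|G_L(\tau)|-r\}_+^2\le2\{G_L(\tau)-EG_L(\tau)\}^2+2C_1n\Gamma^{-2L}|D-ED|.$$
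In both models, therefore,
$$E(T-\tau)^2\lesssim C^LL!/n+\Gamma^{-2L}n^{-1/2}.$$
Averaging $T$ over $N'$ removes the randomization without increasing the risk.

Choose $L=\lfloor(1/2-\eta)\log n/\log\log n\rfloor$ for a fixed $\eta\in(0,1/2)$. The first term is then $n^{-1/2-\eta+o(1)}$, which is negligible relative to the second. Letting $\eta\downarrow0$ proves (i). ∎

### S5 Proof of Theorem 3

By Lemma S1, $\mathcal E^c$ contributes $O(1/n)$ to each risk, so we work on $\mathcal E$. Truncation to $[-1,1]$ does not increase the distance to $\tau$ or to $\hat\delta$.

**(a) Risk on $\mathcal R$.** Given $\mathcal Z$, $D$ is a sum of at most $m$ independent terms in $[-1,1]$, and on $\mathcal R$ each has mean zero. Thus $E|D|\le\sqrt m$ and $Er_t^2\le15K\sqrt{mt}$. By (S1),
$$|\hat\delta^{(t)}-\tau|\le\{|G(\tau)|+r_t\}/H,$$
and Lemma S1 gives the stated bound.

**(b) The threshold controls the confounding.** First, for $n\ge2$,
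$$P(n_k\ge1)^2\le5P(n_k\ge2).\tag{S13}$$
To see this, split the sample into parts of sizes $n'=\lfloor n/2\rfloor$ and $n''=n-n'$. The function $j\mapsto1-(1-\rho_k)^j$ is concave and vanishes at zero. Hence both parts meet stratum $k$ with probability at least $(n'n''/n^2)P(n_k\ge1)^2$, and $n'n''/n^2\ge2/9$.

On $\mathcal C$, (S2), (S13) and the Cauchy-Schwarz inequality give
$$\{ES(\tau)\}^2\le K\sum_kP(n_k\ge1)^2(e_k-\pi_1)^2\le5K\,ED.\tag{S14}$$

Next we bound the lower tail of $D$. Let
$$\bar D=E(D\mid\mathcal Z)=\sum_kI(n_k\ge2)(e_k-\pi_1)^2.$$
For $z>0$, Hoeffding's lemma gives $E\{\mathrm e^{z(\bar D-D)}\mid\mathcal Z\}\le\mathrm e^{z^2m/2}$. Negative association and the inequality $\mathrm e^{-y}\le1-y+y^2/2$ for $y\ge0$ give
$$E\mathrm e^{z(ED-\bar D)}\le\exp\Big\{\frac{z^2}2\sum_kP(n_k\ge2)\Big\}\le\mathrm e^{z^2m/2}.$$
Hence $P(ED-D>y)\le\mathrm e^{-y^2/(4m)}$ for $y\ge0$. Integrating this tail and using (S14), we obtain
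$$E\{|ES(\tau)|-r_t\}_+^2\le5K\,E(ED-D-2\sqrt{mt})_+\le10K\sqrt m\,\mathrm e^{-t}.\tag{S15}$$

**(c) Risk on $\mathcal C$.** We have ${\rm var}\{S(\tau)\mid\mathcal Z\}\le4m$. By (S2), the conditional mean of $S(\tau)$ is a linear combination of the indicators $I(n_k\ge1)$, with coefficients in $[-1,1]$. These indicators are nonpositively correlated. Separating positive and negative coefficients bounds the variance of the conditional mean by $2\sum_kP(n_k\ge1)\le2m$. Thus ${\rm var}\{S(\tau)\}\le6m$.

The slope of $S(u)$ is at most $m$ in absolute value, so
$$H|\hat\delta^{(t)}-\hat\delta|\le m|\hat\delta-\tau|+|S(\tau)-ES(\tau)|+\{|ES(\tau)|-r_t\}_+.$$
By Proposition 1(ii) and (S15),
$$E\{(\hat\delta^{(t)}-\hat\delta)^2I(\mathcal E)\}\lesssim\frac{m^2}{n^2}v_n+\frac m{n^2}+s_n\mathrm e^{-t}.\tag{S16}$$
Another use of Proposition 1(ii) gives the bound on $\mathcal C$. Finally, $s_n\mathrm e^{-t_n}\le K/(nm)\le v_n$. This proves (i).

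**(d) Asymptotic distribution.** If $K=o(n^{2/3})$, then $t_n\to1$ and $ns_n\to0$. On $\mathcal C$, the claim follows from (S16).

On $\mathcal R$, part (a) gives $r_{t_n}=o_p(\sqrt n)$, and Lemma S1 gives $H/n\to\pi_1\pi_0$ in probability. Before truncation, therefore,
$$\sqrt n(\hat\delta^{(t_n)}-\tau)=\frac{G(\tau)}{\pi_1\pi_0\sqrt n}+o_p(1).$$

Let $\tilde A_i=A_i-\pi_1$, $\nu_k=E(Y-\tau A\mid Z=k)$ and $\tilde U_i=Y_i-\tau A_i-\nu_{Z_i}$. For a nonempty stratum, with sums taken over its patients,
$$M_k(\tau)+S_k(\tau)=\sum_i\tilde A_i\tilde U_i+\frac{\nu_k}{n_k}\sum_i\tilde A_i-\frac1{n_k}\sum_{i\ne j}\tilde A_j\tilde U_i.$$
Given $\mathcal Z$, the last two terms have mean zero and bounded second moments. For the double sum, this holds because two summands are uncorrelated unless they involve the same pair of patients. By conditional independence of the strata,
$$G(\tau)=\sum_{i=1}^n\tilde A_i\tilde U_i+O_p(\sqrt K).$$

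The variables
$$\tilde A_i\tilde U_i=\tilde A_i(Y_i-p_{A_iZ_i})+\tilde A_i^2(\delta_{Z_i}-\tau)$$
are independent, identically distributed, bounded and centered. Since $E\tilde A_i^4=\pi_1\pi_0(1-3\pi_1\pi_0)$, their variance is $(\pi_1\pi_0)^2V_n$, which is bounded away from zero. Lindeberg's theorem applies. Truncation occurs with probability tending to zero because $|\tau|\le1-2\epsilon$. ∎

### S6 Proof of Theorem 4

Part (i) follows from Lemma S2, (S4) and (S5) with $x=t$.

For (ii), let $y=ns_n=K^{3/2}/n$, and take $x=t_n/2\le K$. Since $K\le n$, the quantity $s_n\sqrt{t_n}$ is bounded. Hence $\Delta^2\asymp s_n\sqrt{t_n}$ and $\Xi\le(\mathrm e+y)^{1/2}$.

The second alternative in Lemma S2 would imply $B\gtrsim y/(\mathrm e+y)^{1/2}$. This fails when $y$ exceeds some $y_0(B)\ge1$, and the first alternative then gives the claim. When $y\le y_0(B)$, the claimed bound is of order $1/n$ and follows from Proposition 1(i). ∎

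### S7 Proofs for Section 4

**(a) Proposition 2(i).** Use the priors of Section S3 with a small fixed $x$, so that, by (S5), the total variation distance between $Q_R$ and $Q_C$ is at most $(1-2\alpha)/2$. As $n,K\to\infty$, the event $N_{\rm tot}\ge n$ has probability tending to one, as does the event in (S4) under $\Pi_R$.

Compute the interval from the first $n$ patients. Under $Q_C$, it contains zero with probability at least $1-\alpha-o(1)$. Under $Q_R$, it meets $[\Delta,\infty)$ with probability at least $1-\alpha-o(1)$. Under $Q_R$, it therefore has length at least $\Delta$ with probability at least $(1-2\alpha)/2-o(1)$. Some configuration in the support of $\Pi_R$ then gives expected length $\gtrsim\Delta$.

**(b) Proposition 2(ii).** Take the union of the intervals
$$T_0\pm(\alpha n\pi_1\pi_0)^{-1/2}\qquad\text{and}\qquad\hat\delta\pm(4\alpha W)^{-1/2},$$
intersected with $[-1,1]$, where the second is the whole line if $W=0$. By Chebyshev's inequality and the variance bounds in Section S2, the first has the required coverage on $\mathcal R$ and the second on $\mathcal C$. The length bound follows from (S3) and $EW\gtrsim1/v_n$.

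**(c) Proposition 3(i).** We have
$$E(n_k-1)_+\ge\tfrac12E\{n_kI(n_k\ge2)\}\ge\tfrac12n\rho_k(1-\mathrm e^{-b_1/2}),$$
so the multipliers $d_k=n\rho_k/E(n_k-1)_+$ are bounded. By (S2), $\sum_kd_kM_k(\tau)$ has mean zero in both models, and $\sum_kd_kw_k$ has mean at least $\epsilon^2n$. Both sums have variance $O(n)$, as in Lemma S1. The estimation error is bounded, and it equals their ratio whenever the second sum is positive. Chebyshev's inequality gives the claim.

**(d) Proposition 3(ii).** Only the upper bound needs proof, and we may assume $n\ge4$. Let $\hat\pi$ be the treated fraction in one half of the sample, truncated to $[\epsilon,1-\epsilon]$. Compute $\hat\delta^{(1)}$ from the other half, with $\hat\pi$ in place of $\pi_1$.

Conditionally on $\hat\pi$, the bounds on $\mathcal P$ in Lemma S1 and the analysis on $\mathcal C$ are unchanged, with constants depending only on $\epsilon$. If all $e_k$ equal $\bar e$, then (S2) gives, conditionally on $\hat\pi$,
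$$|EG(\tau)|\le3m|\bar e-\hat\pi|,\qquad ED_+\le m(\bar e-\hat\pi)^2+\sqrt m.$$
Since $E(\bar e-\hat\pi)^2\lesssim1/n$, the argument of Section S5(a) again gives risk $\lesssim n^{-1}+s_n$. ∎

## References

Arkhangelsky, D. and Imbens, G. W. (2022). Doubly robust identification for causal panel data models. *The Econometrics Journal*, 25. arXiv:1909.09412.

Arkhangelsky, D., Imbens, G. W., Lei, L., and Luo, X. (2024). Design-robust two-way-fixed-effects regression for panel data. *Quantitative Economics*, 15. arXiv:2107.13737.

Armstrong, T. B., Kline, P., and Sun, L. (2025). Adapting to misspecification. *Econometrica*, 93.

Bannick, M., Bian, Y., Chen, G., Li, L., Qian, Y., Sabanés Bové, D., Xi, D., Ye, T., and Yi, Y. (2026). The RobinCar family: R tools for robust covariate adjustment in randomized clinical trials. arXiv:2601.14498.

Batu, T., Fortnow, L., Rubinfeld, R., Smith, W. D., and White, P. (2013). Testing closeness of discrete distributions. *Journal of the ACM*, 60.

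Bickel, P. J. (1984). Parametric robustness: small biases can be worthwhile. *The Annals of Statistics*, 12.

Bonvini, M., Kennedy, E. H., Dukes, O., and Balakrishnan, S. (2024). Doubly-robust inference and optimality in structure-agnostic models with smoothness. arXiv:2405.08525.

Boucheron, S., Lugosi, G., and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

Brown, L. D. and Low, M. G. (1996). A constrained risk inequality with applications to nonparametric functional estimation. *The Annals of Statistics*, 24.

Chan, S.-O., Diakonikolas, I., Valiant, G., and Valiant, P. (2014). Optimal algorithms for testing closeness of discrete distributions. *Proceedings of the ACM-SIAM Symposium on Discrete Algorithms*.

Glimm, E. (2026). The Cochran–Mantel–Haenszel test as a test of the average treatment effect in stratified randomized trials. arXiv:2610.01362.

Greenland, S. and Robins, J. M. (1985). Estimation of a common effect parameter from sparse follow-up data. *Biometrics*, 41.

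Jin, J. and Syrgkanis, V. (2024). Structure-agnostic optimality of doubly robust learning for treatment effect estimation. arXiv:2402.14264.

Joag-Dev, K. and Proschan, F. (1983). Negative association of random variables with applications. *The Annals of Statistics*, 11.

Mantel, N. and Haenszel, W. (1959). Statistical aspects of the analysis of data from retrospective studies of disease. *Journal of the National Cancer Institute*, 22.

Qiu, X., Qian, Y., Yi, J., Wang, J., Du, Y., Yi, Y., and Ye, T. (2024). Clarifying the role of the Mantel-Haenszel risk difference estimator in randomized clinical trials. arXiv:2408.12541.

Robins, J. M. and Rotnitzky, A. (2001). Comment on "Inference for semiparametric models: some questions and an answer." *Statistica Sinica*, 11.

Valiant, P. (2011). Testing symmetric properties of distributions. *SIAM Journal on Computing*, 40.

Wu, E. and Gagnon-Bartsch, J. A. (2018). The LOOP estimator: adjusting for covariates in randomized experiments. *Evaluation Review*, 42.

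Wu, Y. and Yang, P. (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *The Annals of Statistics*, 47.

Zeng, Z., Balakrishnan, S., Han, Y., and Kennedy, E. H. (2024). Causal inference with high-dimensional discrete covariates. arXiv:2405.00118.
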